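\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\xid}{\xi_{\mathrm{d}}}
\newcommand{\yd}{y_{\mathrm{d}}}
\newcommand{\rd}{r_{\mathrm{d}}}
\newcommand{\usl}{u_{\mathrm{sl}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}

\title{\bf A short proof of tracking and peaking attenuation\\[0.5ex] for high-gain model-following control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider high-gain model-following control (MFC) for systems in Byrnes-Isidori form with input-to-state stable internal dynamics, a matched perturbation with an affine bound in the external state, and a bounded reference with bounded derivatives.
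Tietze, Wulff and Reger gave an explicit gain that achieves any prescribed tracking precision.
They also showed that, for large gains and exact model initialisation, the worst-case input is smaller than that of a single-loop design.
We derive both theorems, with the same hypotheses and constants, from one scalar linear differential inequality.
No sublevel sets, entrance times or converse Lyapunov theorem are needed.
The argument also strengthens the second theorem: for exact model initialisation and initial states in a compact set, the MFC input stays bounded as the gain tends to infinity.
\end{abstract}

\noindent\textbf{\textsf{Keywords:\hspace{0.5em}}}
Model-following control, high-gain feedback, ultimate boundedness, peaking attenuation, differential inequalities

\section{Introduction}
Model-following control (MFC) divides a control task between two loops.
The model control loop (MCL) steers a simulated model to the reference, and the process control loop (PCL) keeps the process near the model.
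The idea goes back to linear designs such as Erzberger's \cite{Erz1968}.
A robustness analysis of its nonlinear version, with feedback linearisation in both loops, is given in \cite{WilWR2021}.

High gains suppress perturbations, but they can turn a moderate initial error into a large transient, known as peaking \cite{SusK1991}.
Tietze, Wulff and Reger showed that MFC counters this effect when the model starts at the state of the process, first in \cite{TieWR2024} and then, for trajectory tracking under perturbations, in \cite{TieWR2025}.
The main result of the latter paper is an explicit condition on the gain that guarantees a prescribed ultimate bound for the tracking error \cite[Theorem~7]{TieWR2025}.
A second result compares the input with that of a single-loop controller \cite[Theorem~10]{TieWR2025}.

The proofs in \cite{TieWR2025} are the only ones known to us.
The first follows the classical route to ultimate boundedness, cf.\ \cite[Section~4.8]{Kha2002}.
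It establishes boundedness, and then uses nested sublevel sets of a Lyapunov function to argue that the solution enters one of them in finite time.
The second uses the invariance of these sets and a converse Lyapunov theorem \cite{SonW1995}.
It arrives at an input bound that in general diverges with the gain, and shows that the single-loop input diverges faster.

\textbf{Contribution:}
We replace these arguments by one estimate, which rests on two observations.
First, completing a square turns the bound on the Lyapunov derivative into a \emph{linear} differential inequality, at no cost in the constants.
Its integral gives boundedness, the ultimate bound and the transient bound together.
Second, if each error component is weighted as it is in the high-gain feedback, then the feedback is a \emph{fixed} linear function of the weighted error.
The same estimate therefore bounds the input.
For exact model initialisation and a compact set of initial states, this bound is uniform over all sufficiently large gains, so no growth rates have to be compared.

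The tools are not new.
The quadratic form, the first bound on its derivative and, up to a scalar factor, the change of coordinates are those of \cite{TieWR2025}, and are standard in high-gain analysis.
Completing squares in a Lyapunov derivative is a textbook device, see e.g.\ \cite{KrsKK1995}.
What we add is the shorter derivation and the uniform input bound.
Our proofs use only elementary facts about matrices and ordinary differential equations.

\textbf{Structure:}
Sections~\ref{sec:problem} and~\ref{sec:MFC} recall the process and the controller.
Section~\ref{sec:high_gain} states the estimate and the two theorems, and Section~\ref{sec:case_study} tests them on a process that can be solved in closed form.
The appendix contains the complete proofs.

\section{Problem Definition}\label{sec:problem}
We work in the setting of \cite{TieWR2025} and write $\norm{\cdot}$ for the Euclidean norm.
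The process is
\begin{equation}\label{eq:system}
\dot{\xi} = A\,\xi + B\big(a(\xi,\eta) + b(\xi,\eta)\,u + \Delta(\xi,\eta,t)\big),
\qquad
\dot{\eta} = q(\xi,\eta),
\end{equation}
with scalar input $u$, output $y=\xi_1$ and initial state $(\xi_0,\eta_0)\in\mathbb{R}^{n_\xi}\times\mathbb{R}^{n_\eta}$, where $n_\xi\geq 1$ and $n_\eta\geq 0$.
Here $A\,\xi=[\xi_2,\dots,\xi_{n_\xi},0]^\top$ and $B=[0,\dots,0,1]^\top$.
The functions $a$ and $b$ are continuous with $|b|\geq b_\mathrm{m}>0$, and $q$ is locally Lipschitz.
The unknown perturbation $\Delta$ is locally Lipschitz in $(\xi,\eta)$ and piecewise continuous in $t$.
The following assumption holds throughout.

\begin{assumption}
There are constants $\delta,L_\Delta\geq 0$ such that
\begin{equation}\label{eq:perturbation}
|\Delta(\xi,\eta,t)|\leq \delta+L_\Delta\norm{\xi}
\quad\text{for all $\xi$, $\eta$ and $t\geq 0$.}
\end{equation}
The internal dynamics are input-to-state stable (ISS): for some $\beta_\mathrm{s}\in\mathcal{KL}$ and $\alpha_\mathrm{s}\in\mathcal{K}$, the solutions of $\dot\eta=q(\xi,\eta)$ satisfy
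\begin{equation}\label{eq:iss}
\norm{\eta(t)}\leq \beta_\mathrm{s}(\norm{\eta_0},t)+\alpha_\mathrm{s}\Big(\sup_{0\leq\tau\leq t}\norm{\xi(\tau)}\Big).
\end{equation}
\end{assumption}

Only past values of $\xi$ enter \eqref{eq:iss}, so it applies for as long as a solution of \eqref{eq:system} exists.

The reference $\yd$ is $n_\xi$ times continuously differentiable, and $\yd,\dots,\yd^{(n_\xi)}$ are bounded.
Put $\xid=[\yd,\dot{y}_\mathrm{d},\dots,\yd^{(n_\xi-1)}]^\top$ and fix $\rd>\sup_{t\geq 0}\norm{\xid(t)}$.
Given $r_\infty>0$, the task is to keep all states bounded and to make $r_\infty$ an \emph{ultimate bound} of the tracking error, i.e.\ $\norm{\xi(t)-\xid(t)}\leq r_\infty$ for all sufficiently large $t$.

\section{Model-Following Control}\label{sec:MFC}
The controller of \cite{TieWR2025} consists of a linear model and a linearising feedback,
\begin{subequations}\label{eq:controller}
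\begin{align}
\dot{\xi}^\star &= A\,\xi^\star+B\big(\yd^{(n_\xi)}+v^\star\big),\qquad \xi^\star(0)=\xi_0^\star,\\
u&=\frac{-a(\xi,\eta)+\yd^{(n_\xi)}+v^\star+\tilde v}{b(\xi,\eta)},\label{eq:u}\\
v^\star&=-k^\top(\xi^\star-\xid),\qquad \tilde v=-\tilde k_\varepsilon^\top\tilde\xi,\qquad \tilde\xi=\xi-\xi^\star.
\end{align}
\end{subequations}
The gain $k\in\mathbb{R}^{n_\xi}$ makes $F=A-B\,k^\top$ Hurwitz, and
\begin{equation*}
\tilde k_\varepsilon=\big[k_1/\varepsilon^{n_\xi},\ k_2/\varepsilon^{n_\xi-1},\ \dots,\ k_{n_\xi}/\varepsilon\big]^\top,
\qquad 0<\varepsilon<1.
\end{equation*}
Since $\dot{\xi}_\mathrm{d}=A\,\xid+B\,\yd^{(n_\xi)}$, the MCL has the solution
\begin{equation}\label{eq:mcl}
\xi^\star(t)=\xid(t)+e^{Ft}\big(\xi_0^\star-\xid(0)\big).
\end{equation}
Thus $\xi^\star$ is bounded and independent of $\varepsilon$, and $\xi^\star-\xid\to 0$.
The PCL obeys
\begin{equation}\label{eq:pcl}
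\dot{\tilde\xi}=A\,\tilde\xi+B\big(\tilde v+\Delta(\xi,\eta,t)\big),\qquad \dot\eta=q(\xi,\eta).
\end{equation}
The functions $a$ and $b$ have cancelled, so the right-hand side is locally Lipschitz in the state.
Hence there is a unique maximal solution, and it is defined for all $t\geq0$ if it is bounded.

\section{High-Gain Feedback in the PCL}\label{sec:high_gain}
Let $P=P^\top>0$ solve $F^\top P+P\,F=-I$, let $\lmin$ and $\lmax$ be its extreme eigenvalues, and abbreviate
\begin{equation*}
c=2\,\norm{PB},\qquad p=\sqrt{\lmax/\lmin}.
\end{equation*}

\subsection{Weighted Error and Tracking Precision}
Move the powers of $\varepsilon$ from the gain to the error by setting
\begin{equation*}
x_i=\tilde\xi_i/\varepsilon^{\,n_\xi+1-i},\qquad i=1,\dots,n_\xi.
\end{equation*}
Then \eqref{eq:pcl} reads $\varepsilon\,\dot x_i=x_{i+1}$ for $i<n_\xi$ and $\varepsilon\,\dot x_{n_\xi}=\tilde v+\Delta$.
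With $\varepsilon<1$ we obtain
\begin{equation}\label{eq:weighted}
\tilde v=-k^\top x,\qquad \norm{\tilde\xi}\leq\varepsilon\,\norm{x},\qquad \varepsilon\,\dot x=F\,x+B\,\Delta.
\end{equation}
So a bound for $x$ controls both the error and the high-gain feedback.

\begin{lem}\label{lem:estimate}
Let $0<\varepsilon<1$ and $\theta\coloneqq 1-\varepsilon\,c\,L_\Delta>0$.
Suppose that $\norm{\xi^\star(t)}\leq r$ for all $t\geq T$, where $T\geq0$.
Then, at every $t\geq T$ at which the solution of \eqref{eq:system}, \eqref{eq:controller} exists,
\begin{equation}\label{eq:estimate}
\norm{x(t)}^2\leq p^2\big(w^2+e^{-\sigma(t-T)}\norm{x(T)}^2\big),
\end{equation}
where $w=c\,(\delta+L_\Delta r)/\theta$ and $\sigma=\theta/(2\,\varepsilon\,\lmax)$.
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

Reading \eqref{eq:estimate} once for $T=0$ and once for large $T$ gives the main theorem of \cite{TieWR2025}.

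\begin{thm}[{\cite[Theorem~7]{TieWR2025}}]\label{thm:tracking}
Let $0<\varepsilon<1$ and $1/\varepsilon>c\,L_\Delta$.
For every initial state $(\xi_0,\eta_0,\xi_0^\star)$, the solution $(\xi,\eta,\xi^\star)$ of \eqref{eq:system}, \eqref{eq:controller} exists for all $t\geq 0$, is bounded, and satisfies
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\norm{\xi(t)-\xid(t)}\leq\frac{c\,p\,(\delta+L_\Delta\rd)}{\varepsilon^{-1}-c\,L_\Delta}.
\end{equation}
In particular, a given $r_\infty>0$ is an ultimate bound of the tracking error whenever
\begin{equation}\label{eq:precision}
\frac1\varepsilon>2\,\norm{PB}\sqrt{\frac{\lmax}{\lmin}}\;\frac{\delta+L_\Delta\rd}{r_\infty}+2\,\norm{PB}\,L_\Delta.
\end{equation}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rem}
For $V=x^\top Px$ and $s=\norm{x}$, the proof of Lemma~\ref{lem:estimate} starts from $\varepsilon\,\dot V\leq\theta\,(w\,s-s^2)$.
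The usual comparison method \cite[Section~9.3]{Kha2002} makes this inequality linear in $\sqrt V$ by estimating its two terms separately.
That gives $p^2$ in place of $p$ in \eqref{eq:limsup}, and so does not recover \eqref{eq:precision}.
We use $w\,s-s^2\leq\frac12(w^2-s^2)$ instead.
Both sides vanish at $s=w$, which is why the constant is preserved.
\end{rem}

\subsection{Single-Loop and Uniform Input Bound}
The single-loop controller with the same gain is
\begin{equation}\label{eq:u_sl}
\usl=\frac{-a(\xi,\eta)+\yd^{(n_\xi)}-\tilde k_\varepsilon^\top(\xi-\xid)}{b(\xi,\eta)}.
\end{equation}
By \eqref{eq:mcl}, this is the special case $\xi_0^\star=\xid(0)$ of \eqref{eq:controller}, which gives the following.

\begin{cor}[{\cite[Corollary~9]{TieWR2025}}]
Theorem~\ref{thm:tracking} also holds for the solution $(\xi,\eta)$ of the single-loop system \eqref{eq:system}, \eqref{eq:u_sl}.
\end{cor}

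The two designs differ in the input they require.
Let $\mathcal D=\mathcal D_{\xi_0}\times\mathcal D_{\eta_0}$, where $\mathcal D_{\xi_0}$ is a compact neighbourhood of $\xid(0)$ and $\mathcal D_{\eta_0}$ is a compact neighbourhood of the origin.

\begin{thm}\label{thm:peaking}
Let $u$ be the input of the MFC system \eqref{eq:system}, \eqref{eq:controller} with exact model initialisation $\xi_0^\star=\xi_0$, and let $\usl$ be the input of \eqref{eq:system}, \eqref{eq:u_sl}.
\begin{enumerate}
\item[i)] There is a constant $M$ such that $|u(t)|\leq M$ for all $t\geq0$, all $(\xi_0,\eta_0)\in\mathcal D$ and all $0<\varepsilon<(1+2\,c\,L_\Delta)^{-1}$.
\item[ii)] For every initial state with $\xi_0\neq\xid(0)$, we have $|\usl(0)|\to\infty$ as $\varepsilon\to0$.
\end{enumerate}
Consequently, there is $\bar\varepsilon>0$ such that, for all $0<\varepsilon<\bar\varepsilon$,
\begin{equation}\label{eq:comparison}
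\sup_{(\xi_0,\eta_0)\in\mathcal D}\ \sup_{t\geq0}|u(t)|\ \leq\ M\ <\ \sup_{(\xi_0,\eta_0)\in\mathcal D}\ \sup_{t\geq0}|\usl(t)|.
\end{equation}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The inequality between the outer terms of \eqref{eq:comparison} is \cite[Theorem~10]{TieWR2025}.
We write suprema over $\mathcal D$ in place of maxima because attainment plays no role.

\begin{rem}
In \cite{TieWR2025}, the feedback $\tilde v$ is estimated by $\norm{\tilde k_\varepsilon}\,\norm{\tilde\xi}$, which leads to a bound of order $\varepsilon^{1-n_\xi}$.
This product ignores that the largest gains act on the most tightly bounded components of the error.
The identity $\tilde v=-k^\top x$ retains that information and yields part~i).
\end{rem}

\section{Case Study: Scalar Process}\label{sec:case_study}
Let $\dot\xi=u+\delta+L_\Delta\,\xi$ with $\delta>0$, and take a constant reference $\yd\in[0,\rd)$.
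For $k=1$ we have $P=\frac12$ and $c=p=1$.

\textbf{Precision:}
For $\xi_0^\star=\yd$, the tracking error is $\tilde\xi$ and satisfies
\begin{equation*}
\dot{\tilde\xi}=-(\varepsilon^{-1}-L_\Delta)\,\tilde\xi+\delta+L_\Delta\,\yd.
\end{equation*}
If $\varepsilon^{-1}\leq L_\Delta$, the solution with $\tilde\xi(0)=0$ is unbounded.
Otherwise $\tilde\xi$ converges to $(\delta+L_\Delta\yd)/(\varepsilon^{-1}-L_\Delta)$, which approaches the right-hand side of \eqref{eq:limsup} as $\yd\to\rd$.
For this process, both the threshold $1/\varepsilon>c\,L_\Delta$ and the bound \eqref{eq:limsup} are therefore sharp.

\textbf{Entrance time:}
For $L_\Delta=0$, the sublevel sets used in \cite{TieWR2025} all equal $[-\varepsilon\delta,\varepsilon\delta]$, and a solution with $\tilde\xi(0)>\varepsilon\delta$ never enters this interval.
The entrance argument then needs a slightly larger set.
A proof by way of \eqref{eq:limsup} requires no such adjustment.

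\textbf{Peaking:}
For $L_\Delta=0$ and $\xi_0^\star=\xi_0$, we find
\begin{equation*}
u(t)=-(\xi_0-\yd)\,e^{-t}-\delta\,\big(1-e^{-t/\varepsilon}\big),
\qquad
\usl(0)=-(\xi_0-\yd)/\varepsilon.
\end{equation*}
A smaller $\varepsilon$ makes the PCL cancel the perturbation sooner, while $|u|\leq|\xi_0-\yd|+\delta$ throughout.

\section{Conclusion}
In the coordinates in which the high-gain feedback has constant coefficients, the PCL satisfies one linear differential inequality.
For the process class of Section~\ref{sec:problem}, its integral contains both theorems of \cite{TieWR2025}.
The behaviour for large times gives the tracking precision.
The behaviour for zero initial error shows that, on compact sets of initial states, the MFC input remains bounded as $\varepsilon\to0$.

\section*{Appendix}
\noindent\textbf{Proof of Lemma~\ref{lem:estimate}:}
For $t\geq T$, \eqref{eq:perturbation} and \eqref{eq:weighted} give $|\Delta|\leq\delta+L_\Delta r+\varepsilon L_\Delta\norm{x}$, that is, $c\,|\Delta|\leq\theta\,w+(1-\theta)\norm{x}$.
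Hence $V=x^\top Px$ satisfies, almost everywhere,
\begin{align*}
\varepsilon\,\dot V=-\norm{x}^2+2\,x^\top PB\,\Delta
&\leq\theta\,\big(w\,\norm{x}-\norm{x}^2\big)\\
&\leq\tfrac{\theta}{2}\big(w^2-\norm{x}^2\big)
\leq\varepsilon\,\sigma\,\big(\lmax w^2-V\big).
\end{align*}
So $e^{\sigma t}(V-\lmax w^2)$ is nonincreasing, and $V(t)\leq\lmax w^2+e^{-\sigma(t-T)}V(T)$.
With $\lmin\norm{x}^2\leq V\leq\lmax\norm{x}^2$, this gives \eqref{eq:estimate}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:tracking}:}
By \eqref{eq:mcl}, $\xi^\star$ is bounded, so Lemma~\ref{lem:estimate} with $T=0$ bounds $x$ on the maximal interval of existence.
Then $\xi=\xi^\star+\tilde\xi$ is bounded by \eqref{eq:weighted}, and $\eta$ by \eqref{eq:iss}.
In particular, the solution exists for all $t\geq0$.

Since $\xi^\star-\xid\to0$ and $\sup_{t\geq0}\norm{\xid(t)}<\rd$, the lemma also applies with $r=\rd$ and some large $T$.
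Thus
\begin{equation*}
\limsup_{t\to\infty}\norm{\xi-\xid}=\limsup_{t\to\infty}\norm{\tilde\xi}\leq\varepsilon\,p\,w=\frac{c\,p\,(\delta+L_\Delta\rd)}{\varepsilon^{-1}-c\,L_\Delta}.
\end{equation*}
Condition \eqref{eq:precision} says that this number is strictly less than $r_\infty$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:peaking}:}
i) Call a signal uniformly bounded if it has one bound for all $t$, $(\xi_0,\eta_0)$ and $\varepsilon$ in the stated ranges.
By \eqref{eq:mcl} and the compactness of $\mathcal D$, this holds for $v^\star$ and $\xi^\star$, say $\norm{\xi^\star}\leq r$.
We have $\varepsilon<1$, $\theta>\frac12$ and $x(0)=0$, so Lemma~\ref{lem:estimate} with $T=0$ gives
\begin{equation*}
\norm{x(t)}\leq2\,c\,p\,(\delta+L_\Delta r)\quad\text{for all }t\geq0.
\end{equation*}
Hence $\tilde v$ and $\xi$ are uniformly bounded by \eqref{eq:weighted}, then $\eta$ by \eqref{eq:iss}, and then $a(\xi,\eta)$ by continuity.
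As $\yd^{(n_\xi)}$ is bounded and $|b|\geq b_\mathrm{m}$, the input \eqref{eq:u} is uniformly bounded.

ii) By \eqref{eq:u_sl}, $\usl(0)$ is a polynomial in $1/\varepsilon$ whose terms of positive degree have the coefficients $-k_i\,(\xi_0-\xid(0))_i/b(\xi_0,\eta_0)$.
Each $k_i$ is positive, being a coefficient of the monic Hurwitz polynomial $\det(sI-F)$.
For $\xi_0\neq\xid(0)$ the polynomial is therefore not constant, and $|\usl(0)|\to\infty$ as $\varepsilon\to0$.

Finally, the neighbourhood $\mathcal D_{\xi_0}$ contains a point $\xi_0\neq\xid(0)$, so i) and ii) imply \eqref{eq:comparison}.\hfill$\square$

\end{document}
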